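# Variable selection by normalized maximum likelihood: Optimal constraints and the cost of convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian linear regression, the normalized maximum likelihood (NML) exists only after the data space is constrained. Giurcăneanu, Razavi and Liski derived the resulting criterion for a class of convex constraints. We remove convexity and determine what is gained, for full-rank designs with $m\ge2$ regressors and $n\ge2m+2$ observations. Let $S^2$ bound the energy-to-noise ratio. For a fixed design, every criterion in the convex class has worst-case prediction risk of order at least $S^{2(m-1)/(n-1)}$. We construct non-convex constraints whose criteria are consistent at every nonzero signal and have risk of order $(\ln S)^{2\alpha/(n-m)}$, for any $\alpha>1$. The value $\alpha=1$ is impossible when the one-variable constraints are intervals. Each new criterion has, up to a constant, the smallest worst-case risk among all selection rules with the same guarantee on the error probability. For fixed $m$, the constant tends to one when the sample size and the risk diverge.

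*Keywords:* Gaussian linear regression; Model selection; Normalized maximum likelihood; Non-convex constraint; Minimax risk

## 1. Introduction and problem formulation

Consider measurements
$$
\mathbf y=\boldsymbol\mu+\boldsymbol\varepsilon,\qquad \boldsymbol\mu=\mathbf X\boldsymbol\beta,\qquad \boldsymbol\varepsilon\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I),
$$
where $\boldsymbol\beta$ and $\sigma$ are unknown. Throughout, $\mathbf X\in\mathbb R^{n\times m}$ has full rank, $m\ge2$ and $n\ge2m+2$. We put $\nu=n-m$.

For $\gamma\subseteq\{1,\dots,m\}$ of cardinality $k$, let $\mathbf X_\gamma$ contain the corresponding columns. Let $E_\gamma$ be their span, $\mathbf P_\gamma$ the orthogonal projection onto it, and $r_\gamma=\|\mathbf y-\mathbf P_\gamma\mathbf y\|$. The maximum likelihood estimates are $\hat{\boldsymbol\beta}_\gamma$ and $\hat\tau_\gamma=r_\gamma^2/n$. The subscript is omitted for the full model, and $\omega_k$ is the volume of the unit ball of $\mathbb R^k$.

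The NML principle selects the subset for which the normalized maximized likelihood is largest. The normalizing integral diverges, so Rissanen [11] restricted $\hat{\boldsymbol\beta}_\gamma$ to an ellipsoid and obtained the code length
$$
L(\mathbf y;\gamma)=\frac{n-k}2\ln\hat\tau_\gamma+\frac k2\ln\frac{\|\mathbf P_\gamma\mathbf y\|^2}{n}-\ln\Gamma\Big(\frac{n-k}2\Big)-\ln\Gamma\Big(\frac k2\Big).\tag{1}
$$
Liski and Liski [8] considered two other ellipsoids. Giurcăneanu, Razavi and Liski [4] then gave a formula for all constraints $\rho(\hat{\boldsymbol\beta}_\gamma)\le R$ that define convex sets of volume $\eta R^{\zeta k}$. They asked how the constraint affects performance, and compared the penalty terms of one rhomboidal and three ellipsoidal criteria.

We answer this question for two measures of performance. For a selection rule $\hat\gamma=\hat\gamma(\mathbf y)$, define the *error probability* and the *worst-case risk*
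$$
P_{\rm e}(\boldsymbol\beta,\sigma)=\Pr\{\hat\gamma\ne\operatorname{supp}\boldsymbol\beta\},\qquad
\mathcal R(S)=\sup_{\sigma>0,\ \|\mathbf X\boldsymbol\beta\|\le S\sigma}\frac{\mathbb E\|\mathbf P_{\hat\gamma}\mathbf y-\mathbf X\boldsymbol\beta\|^2}{\sigma^2},\quad S\ge1 .
$$

Several later results bear on the question. Schmidt and Makalic [12] proved that the NML criterion is consistent as $\sigma\to0$, which BIC is not [3]. Criteria with this property have also been designed for high dimensions [5]. The evaluation of NML integrals has been extended to general continuous and non-smooth models [14,7] and, for known variance, to convex parameter sets [9]. As far as we know, the constraint has not been optimized for selection performance.

On the side of risk, suitable penalties give oracle inequalities with unknown variance [1], but a consistent rule cannot have bounded worst-case risk [17]. A loss of only $\ln\ln n$ is associated with the Hannan–Quinn penalty [6], and was proved for the switch criterion with two nested exponential families in [15].

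The defect that we find in convex constraints has a Bayesian counterpart, the conditional Lindley paradox of Som, Hans and MacEachern [13]: one large coefficient causes smaller, significant ones to be discarded. Their remedy gives separate scales to blocks of coefficients, and Porwal and Rodriguez [10] mix over the unknown blocks. Our construction shares these two ideas. The results of [13,10] on avoiding the paradox concern limits of Bayes factors under orthogonality assumptions, whereas ours are finite-sample risk bounds for every full-rank design.

The contributions are as follows.

(i) In Section 2, we extend the formula of [4] to non-convex constraints and introduce the *chain constraints*.

(ii) In Section 3, we bound the error probability and the risk of the chain criteria. We show that no selection rule with the same error guarantee has risk of smaller order.

(iii) In Section 4, we find the best risk exponent in the convex class of [4], for a fixed design. We also give an integral test for the risk rates attainable without convexity, when the one-variable constraints are intervals.

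Section 5 contains the conclusions, and the proofs are in the appendices.

## 2. Parametric complexity with non-convex constraints

### 2.1. General case

Fix $\gamma\neq\emptyset$. Let $\rho:\mathbb R^k\to[0,\infty)$ be a Borel function, and let $V(R)=\operatorname{vol}\{\rho\le R\}$. We follow the two steps of [11,4]. The maximized likelihood is first normalized over $\{\rho(\hat{\boldsymbol\beta}_\gamma)\le R,\ \hat\tau_\gamma\ge\tau_0\}$. Then $R$ and $\tau_0$ are replaced by $\rho(\hat{\boldsymbol\beta}_\gamma)$ and $\hat\tau_\gamma$, and the result is normalized over $\{R_1\le\rho(\hat{\boldsymbol\beta}_\gamma)\le R_2,\ \tau_1\le\hat\tau_\gamma\le\tau_2\}$. Call the final density $\hat f_\rho$.

**Proposition 2.1.** *Suppose that $V$ is finite and continuous, $V(0)=0<V(R_1)<V(R_2)$, and $0<\tau_1<\tau_2$. Define $v_\gamma(\mathbf X_\gamma\mathbf b)=|\mathbf X_\gamma^\top\mathbf X_\gamma|^{1/2}V(\rho(\mathbf b))$. Then*
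$$
\operatorname{vol}\{\mathbf z\in E_\gamma:v_\gamma(\mathbf z)\le x\}=x\qquad(x>0),\tag{2}
$$
*and, on the domain of the second normalization,*
$$
\frac1{\hat f_\rho(\mathbf y)}=\frac{\pi^{(n-k)/2}}{\Gamma((n-k)/2)}\,r_\gamma^{\,n-k}\,v_\gamma(\mathbf P_\gamma\mathbf y)\,\ln\frac{\tau_2}{\tau_1}\,\ln\frac{V(R_2)}{V(R_1)}.\tag{3}
$$

The proof, in Appendix A, is essentially the calculation of [11,4]. For $V(R)=\eta R^{\zeta k}$, (3) reduces to [4, Eq. (20)]. This power law does not restrict the shape of the constraint, because it holds after $\rho$ is replaced by $V(\rho)^{1/(\zeta k)}$.

A *constraint family* assigns to each $\gamma\ne\emptyset$ a function $\rho_\gamma$ with $V_\gamma(R)=\eta_\gamma R^{\zeta k}$, where $\zeta>0$ is common to all $\gamma$. The family may depend on $n$ and $\mathbf X$. As in [4], we drop the hyper-parameter terms and the code length of $\gamma$. The NML criterion then minimizes
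$$
W_\gamma=\frac{\zeta k\,\pi^{-k/2}}{\Gamma((n-k)/2)}\,r_\gamma^{\,n-k}\,v_\gamma(\mathbf P_\gamma\mathbf y),\qquad W_\emptyset=\frac{\|\mathbf y\|^n}{\Gamma(n/2)} .\tag{4}
$$
Indeed, $\ln W_\gamma-\frac n2\ln n$ is the code length in [4, Eqs. (7) and (22)]. We set $v_\emptyset=1$.

The family is *convex* if all its sublevel sets are convex, as required in [4]. It is *regular* if the sublevel sets of $\rho_{\{1\}}$ are intervals. All convex families and all positively homogeneous families are regular.

### 2.2. Chain constraint

A *gauge* is a continuous nondecreasing function $H$ on $(0,\infty)$ such that $H=1$ on $(0,1]$ and $H(\lambda x)\le\lambda H(x)$ for $\lambda\ge1$. It is *summable* if
$$
\int_1^\infty\frac{dx}{xH(x)}<\infty.\tag{5}
$$
The main examples are given, for $x\ge1$, by
$$
H_\alpha(x)=(1+\alpha^{-1}\ln x)^\alpha\quad(1\le\alpha<\infty),\qquad H_\infty(x)=x .
$$
They are summable exactly when $\alpha>1$.

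Fix a summable gauge. A *chain* $\mathfrak c$ is a sequence of subsets $\gamma_0\subsetneq\dots\subsetneq\gamma_p$ with $p\ge1$. Put $q_i=|\gamma_p|-|\gamma_i|$ and $d_i=\|(\mathbf P_{\gamma_p}-\mathbf P_{\gamma_i})\mathbf y\|$, and define
$$
u_{\mathfrak c}(\mathbf y)=\prod_{i=0}^{p-1}d_i^{\,q_i-q_{i+1}}\prod_{i=1}^{p-1}H\Big(\frac{d_{i-1}}{d_i}\Big).\tag{6}
$$
The first product charges each block of variables at the scale of the signal that remains to be explained. The second charges for the changes of scale.

The *chain constraint* is
$$
\rho_\gamma(\mathbf b)=\Big[\sum_{\mathfrak c:\,\emptyset\to\gamma}\frac1{u_{\mathfrak c}(\mathbf X_\gamma\mathbf b)}\Big]^{-2/k},\tag{7}
$$
where the sum runs over the chains from $\emptyset$ to $\gamma$. We set $\rho_\gamma=0$ on the null set where an entry of $\mathbf b$ vanishes.

With $B$ denoting the beta function, let
$$
J(k,q)=\frac1{B(\frac q2,\frac{k-q}2)}\int_0^1\frac{(1-x)^{(k-q)/2-1}}{xH(x^{-1/2})}\,dx,\qquad
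Z_k=1+\sum_{q=1}^{k-1}\binom kqJ(k,q)Z_q .
$$
These numbers are finite by (5), and they do not depend on $n$ or $\mathbf X$.

**Proposition 2.2.** *The functions (7) form a regular constraint family with $\zeta=1/2$, and*
$$
v_\gamma(\mathbf P_\gamma\mathbf y)=\omega_kZ_k\Big[\sum_{\mathfrak c:\,\emptyset\to\gamma}u_{\mathfrak c}(\mathbf y)^{-1}\Big]^{-1}.\tag{8}
$$
*For $\gamma\ne\emptyset$, the corresponding code length is*
$$
L_H(\mathbf y;\gamma)=L(\mathbf y;\gamma)-\ln\Bigg[\frac1{Z_k}\sum_{\mathfrak c:\,\emptyset\to\gamma}\ \prod_{i=1}^{p-1}\frac{(d_{i-1}/d_i)^{q_i}}{H(d_{i-1}/d_i)}\Bigg].\tag{9}
$$

See Appendix A for the proof.

We call (9) the *chain criterion*. Since $d_i^2=r_{\gamma_i}^2-r_\gamma^2$, it uses only residual sums of squares. Its choice is unchanged by rescaling $\mathbf y$ or any column of $\mathbf X$. For $k\ge3$, the sublevel sets of (7) have unbounded arms along the axes, so they are not convex.

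## 3. Performance of the chain criterion

### 3.1. Error probability and risk

The bounds are expressed through
$$
G(T)=\Big(1+\frac{T^2}\nu\Big)^{\nu/2},\qquad T_H(S)=\min\{T\ge1:\ G(T)\ge H(S/T)\}.\tag{10}
$$
Note that $T_H(S)\le S$. For fixed $n$ and $S\to\infty$, we have $G(T)\asymp T^\nu$, and therefore
$$
T_{H_\infty}^2\asymp S^{2/(n-m+1)},\qquad T_{H_\alpha}^2\asymp(\ln S)^{2\alpha/(n-m)}.
$$
For fixed $m$, $n\to\infty$ and $S^2\asymp n$, we have $T_{H_\infty}^2\sim\ln n$ and $T_{H_\alpha}^2\sim2\alpha\ln\ln n$.

For $\boldsymbol\beta\ne\mathbf 0$ with support $\gamma^*$, define
$$
\Delta=\min_{\gamma\not\supseteq\gamma^*}\|\boldsymbol\mu-\mathbf P_\gamma\boldsymbol\mu\|,\qquad \kappa=\Delta/\|\boldsymbol\mu\|\in(0,1].
$$

**Theorem 3.1.** *For a summable gauge $H$, the chain criterion has the following properties.*

(a) *For all $S\ge1$,*
$$
\mathcal R(S)\le C\,T_H(S)^2,
$$
*where $C$ depends only on $m$ and $H$. If $m$ and $H$ are fixed, $n\to\infty$ and $T_H(S)\to\infty$, then $\mathcal R(S)\le(1+o(1))T_H(S)^2$, uniformly in $\mathbf X$.*

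(b) *For all $\boldsymbol\beta\ne\mathbf 0$ and $\sigma>0$,*
$$
P_{\rm e}(\boldsymbol\beta,\sigma)\le\frac{C}{H(\|\mathbf X\boldsymbol\beta\|/\sigma)},
$$
*where $C$ depends only on $m$, $H$ and a positive lower bound for $\kappa$.*

The proof is in Appendix B.

Collinearity, which motivated the ellipsoids of [8], has no effect on the bound in (a). By (b), the criterion is consistent at every $\boldsymbol\beta\neq\mathbf 0$ as $\sigma\to0$. It is also consistent there as $n\to\infty$, provided that $\mathbf X^\top\mathbf X/n$ has a positive definite limit.

### 3.2. Optimality among all selection rules

The next result is not restricted to NML. It needs the error guarantee at only one sparse signal.

**Theorem 3.2.** *Let $H$ be a gauge and $A\ge1$. Suppose that a selection rule satisfies*
$$
P_{\rm e}(\boldsymbol\beta_0,\sigma)\le A/H(\|\mathbf X\boldsymbol\beta_0\|/\sigma)\qquad\text{for all }\sigma>0,
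$$
*at some $\boldsymbol\beta_0$ whose support is neither empty nor full. Then*
$$
1+\mathcal R(S)\ge c\,T_H(S)^2\qquad(S\ge1),
$$
*where $c>0$ depends only on $A$. If $A$ and $m$ are fixed, $n\to\infty$ and $T_H(S)\to\infty$, then $\mathcal R(S)\ge(1-o(1))T_H(S)^2$.*

The proof is in Appendix B. It is a change of measure in the spirit of [2,17], combined with the device of hiding a random signal in the unknown noise variance (see, for example, [16]).

## 4. Limits of the NML criteria

### 4.1. Convex constraints

**Theorem 4.1.** *Consider the criterion of any convex constraint family.*

(a) *For all $S\ge1$, we have $1+\mathcal R(S)\ge c\ln S$, where $c>0$ depends only on $m$.*

*In the remaining statements, $n$, $\mathbf X$ and the family are fixed.*

(b) $\displaystyle\liminf_{S\to\infty}\,S^{-2(m-1)/(n-1)}\,\mathcal R(S)>0$.

(c) *For each support that is neither empty nor full, and almost every $\boldsymbol\beta$ with that support, $\liminf_{\sigma\to0}P_{\rm e}(\boldsymbol\beta,\sigma)/\sigma>0$.*

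(d) *If each $\rho_\gamma$ is a power of a norm, then both orders are attained: $\mathcal R(S)=O(S^{2(m-1)/(n-1)})$, and $P_{\rm e}(\boldsymbol\beta,\sigma)=O(\sigma)$ for every $\boldsymbol\beta\ne\mathbf 0$.*

The proof is in Appendix C.

Part (d) covers all four criteria of [4]. They therefore have the same risk exponent, and no other convex constraint lowers it.

The chain criterion with $H=H_\infty$ also has error probability $O(\sigma)$, but its risk exponent is $2/(n-m+1)$. This is strictly smaller for $m\ge3$, because
$$
(m-1)(n-m+1)-(n-1)=(m-2)(n-m).
$$
With $n=50$ and $m=6$, the dimensions of [4, Example 1], the exponent falls from $10/49$ to $2/45$. If a slower decay of the error probability is acceptable, the gauges $H_\alpha$ with $1<\alpha<\infty$ remove the polynomial growth altogether.

### 4.2. Regular constraints

Condition (5) was introduced to make the volume of the chain constraint finite. It turns out to be necessary for every regular family.

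**Theorem 4.2.**

(a) *Fix $n$, $\mathbf X$ and a gauge $H$. There is a regular constraint family whose criterion satisfies $\mathcal R(S)=O(T_H(S)^2)$ if and only if $H$ is summable.*

(b) *The criterion of every regular family satisfies $1+\mathcal R(S)\ge c\,T_{H_1}(S)^2$ for all $S\ge1$, where $c>0$ depends only on $m$.*

The proof is in Appendix C. Table 1 collects the rates.

**Table 1.** In the error column, $n$ is fixed, $S=\|\mathbf X\boldsymbol\beta\|/\sigma\to\infty$, and $\boldsymbol\beta$ is as in Theorem 4.1(c). In the last column, $m$ is fixed, $S^2\asymp n$, and $\mathbf X^\top\mathbf X/n$ has a positive definite limit.

| Constraint | Error probability | Risk, $n$ fixed | Risk, $n\to\infty$ |
|---|---|---|---|
| Any convex family | $\gtrsim1/S$ | $\gtrsim S^{2(m-1)/(n-1)}$ | $\gtrsim\ln n$ |
| Rhomboidal, ellipsoidal | $\asymp1/S$ | $\asymp S^{2(m-1)/(n-1)}$ | $\gtrsim\ln n$ |
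| Chain, $H_\infty$ | $\lesssim1/S$ | $\asymp S^{2/(n-m+1)}$ | $\sim\ln n$ |
| Chain, $H_\alpha$, $1<\alpha<\infty$ | $\lesssim(\ln S)^{-\alpha}$ | $\asymp(\ln S)^{2\alpha/(n-m)}$ | $\sim2\alpha\ln\ln n$ |
| Any regular family | – | $\gtrsim(\ln S)^{2/(n-m)}$ | $\gtrsim\ln\ln n$ |

## 5. Conclusions

Convexity is not needed to evaluate the NML, and it is costly. For a fixed full-rank design with $n\ge2m+2$, we found that: (a) convex constraints force a worst-case risk that is polynomial in $S$; (b) chain constraints reduce it to a power of $\ln S$, while retaining consistency at nonzero signals; (c) their risk has the optimal order, among all rules, for their error guarantee; (d) condition (5) marks the limit for regular constraints.

Our constants depend on $m$, and the sum in (9) grows rapidly with $k$, so the results concern a moderate number of regressors. We have not run numerical experiments. The lower bounds of Section 4 apply to constraints of the form used in [4], in which $\rho$ does not depend on $\hat\tau_\gamma$.

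## Appendix A. Evaluation of the normalizing constants

**Proof of Proposition 2.1.** The function $V$ increases continuously from $0$ to $\infty$. If $R_x$ is the largest solution of $V(R)=x$, then $\{V(\rho)\le x\}=\{\rho\le R_x\}$ has volume $x$. The map $\mathbf b\mapsto\mathbf X_\gamma\mathbf b$ has Jacobian $|\mathbf X_\gamma^\top\mathbf X_\gamma|^{1/2}$, which gives (2).

By polar coordinates in $E_\gamma^\perp$, the image of Lebesgue measure under $\mathbf y\mapsto(\hat{\boldsymbol\beta}_\gamma,\hat\tau_\gamma)$ is
$$
D\,\tau^{(n-k)/2-1}\,d\mathbf b\,d\tau,\qquad D=\frac{|\mathbf X_\gamma^\top\mathbf X_\gamma|^{1/2}(n\pi)^{(n-k)/2}}{\Gamma((n-k)/2)} .
$$
The maximized likelihood is $(2\pi e\hat\tau_\gamma)^{-n/2}$. The first normalizing constant is therefore $(2\pi e)^{-n/2}D(2/k)\tau_0^{-k/2}V(R)$. After the substitution for $R$ and $\tau_0$, the function to be normalized is
$$
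\frac{k\,\hat\tau_\gamma^{-(n-k)/2}}{2D\,V(\rho(\hat{\boldsymbol\beta}_\gamma))}.
$$
Its integral is $(k/2)\ln(\tau_2/\tau_1)\ln(V(R_2)/V(R_1))$. Division gives (3). □

**Proof of Proposition 2.2.** The function $u_{\mathfrak c}$ depends only on the projection of its argument onto $E_{\gamma_p}\cap E_{\gamma_0}^\perp$. This space has dimension $q_0$, and $u_{\mathfrak c}$ is homogeneous of degree $q_0$. With $B_i=d_i^2/d_{i-1}^2$, (6) becomes
$$
u_{\mathfrak c}=d_0^{\,q_0}\prod_{i=1}^{p-1}B_i^{q_i/2}H(B_i^{-1/2}).\tag{A.1}
$$
Let $\boldsymbol\theta$ be uniform on the unit sphere of that space. At $\boldsymbol\theta$, the $B_i$ are independent with laws $\mathrm{Beta}(q_i/2,(q_{i-1}-q_i)/2)$. Using also polar coordinates, we get
$$
\mathbb E\frac1{u_{\mathfrak c}(\boldsymbol\theta)}=\prod_{i=1}^{p-1}J(q_{i-1},q_i),\qquad
\operatorname{vol}\{u_{\mathfrak c}\le x\}=\omega_{q_0}\,x\;\mathbb E\frac1{u_{\mathfrak c}(\boldsymbol\theta)} .\tag{A.2}
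$$
Summed over the chains from $\emptyset$ to $\gamma$, these expectations give $Z_k$. This follows by induction, grouping the chains according to $\gamma_1$.

The same polar formula applied to $F=(\sum_{\mathfrak c}1/u_{\mathfrak c})^{-1}$ gives $\operatorname{vol}\{F\le x\}=\omega_kZ_kx$. This proves the power law with $\zeta=1/2$, and (8). For $k=1$ we have $F(\mathbf z)=\|\mathbf z\|$, so the family is regular.

Finally, (1) corresponds to $v_\gamma(\mathbf z)=\omega_k\|\mathbf z\|^k$. Hence (9) follows from (8) and (A.1). □

## Appendix B. Proofs of the results in Section 3

Unless stated otherwise, the positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $m$ and $H$. Null events are ignored. Define
$$
\Phi_{N,j}(T)=T^{-j}(1+T^2/N)^{(N+j)/2},\qquad a_N(T)=(T^{-2}+N^{-1})^{-1}.
$$
For $\gamma\subsetneq\delta$, put $j=|\delta|-|\gamma|$, $N=n-|\delta|$ and $t=\|(\mathbf P_\delta-\mathbf P_\gamma)\mathbf y\|$. Since $r_\gamma^2=r_\delta^2+t^2$ and $\Gamma(N/2)/\Gamma((N+j)/2)\asymp N^{-j/2}$, (4) gives
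$$
\frac{W_\gamma}{W_\delta}\asymp\Phi_{N,j}\Big(\frac{t\sqrt N}{r_\delta}\Big)\,\frac{t^j\,v_\gamma(\mathbf P_\gamma\mathbf y)}{v_\delta(\mathbf P_\delta\mathbf y)}.\tag{B.1}
$$
This holds for every constraint family. The constants depend only on $m$, and also on $\zeta$ if $\gamma=\emptyset$.

We shall use two elementary inequalities:
$$
G(KT)\ge K^{a_\nu(T)}G(T)\qquad(K\ge1),\tag{B.2}
$$
$$
\Phi_{\nu,j}(T)\ge c\,T^{m+2}\qquad(1\le j\le m).\tag{B.3}
$$
For (B.2), apply $1-x+xK^2\ge K^{2x}$ with $x=a_\nu(T)/\nu$. For (B.3), take $q=m+2+j\le\nu+j$ and use $(1+T^2/\nu)^{\nu+j}\ge(1+T^2/q)^q$. Note also that $a_\nu(T)\ge1/2$ for $T\ge1$.

For the chain constraint, (8) gives
$$
v_\gamma(\mathbf P_\gamma\mathbf y)\asymp\min_{\mathfrak c:\,\emptyset\to\gamma}u_{\mathfrak c}(\mathbf y)\le\|\mathbf P_\gamma\mathbf y\|^k.\tag{B.4}
$$
Finally, let $s=r/\sqrt\nu$. It is independent of $\mathbf P\mathbf y$, and $\nu s^2/\sigma^2\sim\chi^2_\nu$.

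**Lemma B.1.** *For every $(\boldsymbol\beta,\sigma)$ there is a random variable $U\ge1$, with $\mathbb EU^2\le C$, for which the following holds. If the chain criterion selects a subset $\gamma$ with $j=m-|\gamma|\ge1$, then $t=\|(\mathbf P-\mathbf P_\gamma)\mathbf y\|$ satisfies*
$$
t\le\sigma U\qquad\text{or}\qquad\Phi_{\nu,j}(t/s)\le C\,H(\|\mathbf P\mathbf y\|/t).\tag{B.5}
$$

**Proof.** Let $Y=\max_{\mathfrak c}\sigma^{q_0}/u_{\mathfrak c}(\mathbf y)$, where the maximum is over all chains with arbitrary endpoints. The projection of $\mathbf y$ onto a space of dimension $q_0$ has density at most $\sigma^{-q_0}$. So (A.2) gives $\Pr\{Y>x\}\le C/x$, and hence $\mathbb EY^{2/3}\le C$. Moreover, $Y$ is a function of $\mathbf P\mathbf y$.

We claim that
$$
v(\mathbf P\mathbf y)\le C\,t^j\,v_\gamma(\mathbf P_\gamma\mathbf y)\max\big\{H(\|\mathbf P\mathbf y\|/t),\ Y\max(1,t/\sigma)^{m-1}\big\}.\tag{B.6}
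$$
For $\gamma=\emptyset$, this follows from (B.4). Otherwise, take a chain $\mathfrak c=(\gamma_0,\dots,\gamma_p)$ that attains the minimum in (B.4). Let $h$ be the first index with $d_h<t$, which exists because $d_p=0$.

Consider the chain $\mathfrak c'=(\gamma_0,\dots,\gamma_h,\{1,\dots,m\})$. Its distances are $D_i=(d_i^2+t^2)^{1/2}$ for $i\le h$. They satisfy $D_i\le\sqrt2\,d_i$ for $i<h$, and $D_h\le\sqrt2\,t$. Also, $D_{i-1}/D_i\le d_{i-1}/d_i$ whenever $d_i>0$.

If $h=p$, then $D_p=t$ and $D_{p-1}\le\|\mathbf P\mathbf y\|$, so
$$
u_{\mathfrak c'}\le C\,t^j\,u_{\mathfrak c}\,H(\|\mathbf P\mathbf y\|/t).
$$
If $h<p$, let $\mathfrak c''=(\gamma_h,\dots,\gamma_p)$. Comparing the factors in (6) gives
$$
u_{\mathfrak c'}\le C\,t^{j+q_h}\,\frac{u_{\mathfrak c}}{u_{\mathfrak c''}}\le C\,t^j\,u_{\mathfrak c}\,Y\,(t/\sigma)^{q_h},\qquad q_h\le m-1 .
$$
In both cases, (B.6) follows from (B.4).

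Since $W_\gamma\le W$, (B.1) bounds $\Phi_{\nu,j}(t/s)$ by $C$ times the maximum in (B.6). If the first entry attains that maximum, (B.5) holds. If the second does and $t>\sigma$, then (B.3) gives $(t/\sigma)^3\le CY(s/\sigma)^{m+2}$. We may therefore take
$$
U=1+C\,[Y(s/\sigma)^{m+2}]^{1/3}.
$$
Its second moment is bounded, because $Y$ and $s$ are independent and each positive moment of $s/\sigma$ is bounded uniformly in $\nu$. □

**Proof of Theorem 3.1(a).** Let $\|\boldsymbol\mu\|\le S\sigma$ and $t=\|(\mathbf P-\mathbf P_{\hat\gamma})\mathbf y\|$. Put $T=\max\{T_H(S),m+2\}$ and $a=a_\nu(T)$. Then $G(T)\ge H(S/T)$. Also $a\ge m+1$, since $\nu\ge m+2$.

Suppose that $t>\sigma U$, $t>T\|\mathbf P\mathbf y\|/S$ and $K:=t/(Ts)\ge1$. By (B.5) and (B.2),
$$
C\,G(T)\ge\Phi_{\nu,j}(KT)=G(KT)\,a_\nu(KT)^{-j/2}\ge G(T)\,K^a\,(K^2a)^{-m/2}.
$$
Hence $K\le K_a:=(Ca^{m/2})^{1/(a-m)}$, where we take $C\ge1$. The number $K_a\ge1$ is bounded for $a\ge m+1$, and it tends to $1$ as $a\to\infty$. In all cases,
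$$
t\le\sigma U+T\max\{\|\mathbf P\mathbf y\|/S,\ K_as\}.
$$
Now use $\|\mathbf P\mathbf y\|/S\le\sigma+\|\mathbf P\boldsymbol\varepsilon\|/S$, $\mathbb E(s-\sigma)^2\le2\sigma^2/\nu$ and $\|\mathbf P_{\hat\gamma}\mathbf y-\boldsymbol\mu\|\le t+\|\mathbf P\boldsymbol\varepsilon\|$. Minkowski's inequality gives
$$
\mathcal R(S)^{1/2}\le C+T\big[K_a(1+\sqrt{2/\nu})+\sqrt m/S\big].
$$
This proves the first assertion. If $n$ and $T_H(S)$ tend to infinity, so do $a$ and $S$, which proves the second. □

**Lemma B.2.** *Let $1\le j\le m$ and $N\ge j+2$. Suppose that $T>0$ and that $T^2/j$ has the $F$ distribution with $(j,N)$ degrees of freedom. Put $\Psi=(1+\sqrt{a_N})\,\Phi_{N,j}$. Then $\Pr\{\Psi(T)\ge x\}\le C/x$ for all $x>0$.*

**Proof.** With respect to $dT/T$, the density of $T$ is $c_{N,j}/\Phi_{N,j}(T)$, where $c_{N,j}=2N^{-j/2}/B(j/2,N/2)\le C$. Let $F$ be the distribution function, and write $a=a_N(T)$. This quantity increases with $T$, and
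$$
\frac{d\ln\Phi_{N,j}}{d\ln T}=a\,\frac{N+j}{N}-j\ge a-j.
$$
If $a\ge j+1$, integration gives
$$
1-F(T)\le\frac{C}{(a-j)\Phi_{N,j}(T)}\le\frac C{\Psi(T)}.
$$
If $a<j+1$, then $T^2<(j+1)(j+2)$ and $\Psi(T)\le CT^{-j}$. So $F(T)\le CT^j\le C/\Psi(T)$.

Thus $\Psi(T)\ge x$ implies $\min\{F(T),1-F(T)\}\le C/x$. The lemma follows because $F(T)$ is uniformly distributed. □

**Proof of Theorem 3.1(b).** Constants may now depend on the lower bound for $\kappa$. Put $S=\|\boldsymbol\mu\|/\sigma$. We may assume $S\ge1$, so that $H(S)\le S$. The event $\|\mathbf P\boldsymbol\varepsilon\|\le\Delta/2$ fails with probability at most $C/S^2$. We bound the errors that occur on this event.

*Missing variables.* If $\hat\gamma\not\supseteq\gamma^*$, then $t\ge\Delta/2$ and $\|\mathbf P\mathbf y\|/t\le3/\kappa$ in Lemma B.1. By (B.5) and (B.3), either $U\ge cS$ or $s/\sigma\ge cS$. Each has probability at most $C/S^2$.

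*Superfluous variables.* Fix $\delta\supsetneq\gamma^*$. Put $k=|\gamma^*|$, $j=|\delta|-k$, $N=n-|\delta|$, and
$$
\mathbf w=(\mathbf P_\delta-\mathbf P_{\gamma^*})\boldsymbol\varepsilon,\qquad t=\|\mathbf w\|,\qquad\boldsymbol\theta=\mathbf w/t,\qquad T=t\sqrt N/r_\delta .
$$
On our event, $t\le\Delta/2$.

Take any chain $\mathfrak c$ from $\emptyset$ to $\delta$, and let $h\ge1$ be the first index with $\gamma_h\supseteq\gamma^*$. Then $d_i\ge\Delta/2$ for $i<h$. Let $\mathfrak c^*$ be the chain $(\gamma^*,\gamma_h,\dots,\gamma_p)$, with the repetition removed if $\gamma_h=\gamma^*$. We claim that
$$
u_{\mathfrak c}(\mathbf y)\ge(\Delta/2)^k\,H\Big(\frac\Delta{2t}\Big)\,t^j\,u_{\mathfrak c^*}(\boldsymbol\theta).\tag{B.7}
$$
Note that $t^ju_{\mathfrak c^*}(\boldsymbol\theta)=u_{\mathfrak c^*}(\mathbf y)$. If $\gamma_h=\gamma^*$, then $d_h=t$, and the factor $H(d_{h-1}/d_h)$ in (6) gives (B.7). Otherwise, $d_{h-1}\ge t$ gives
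$$
u_{\mathfrak c}(\mathbf y)\ge(\Delta/2)^k\Big(\frac\Delta{2t}\Big)^{|\gamma_h|-k}u_{\mathfrak c^*}(\mathbf y),
$$
and (B.7) follows from $H(x)\le x$ for $x\ge1$.

By (B.4), $v_{\gamma^*}(\mathbf P_{\gamma^*}\mathbf y)\le C\Delta^k$. By (B.1), (B.4) and (B.7), the event $W_\delta\le W_{\gamma^*}$ therefore implies
$$
H\Big(\frac\Delta{2t}\Big)u_{\mathfrak c^*}(\boldsymbol\theta)\le C\,\Phi_{N,j}(T)
$$
for some chain $\mathfrak c^*$ from $\gamma^*$ to $\delta$.

The gauge property gives $H(S)\le C(1+t/\sigma)H(\Delta/(2t))$. With $\xi=r_{\gamma^*}/(\sigma\sqrt N)$, we also have $t/\sigma=\xi\sqrt{a_N(T)}$. Consequently,
$$
\Psi(T)\ge c\,H(S)\,u_{\mathfrak c^*}(\boldsymbol\theta)/(1+\xi).\tag{B.8}
$$
We bound the unconditional probability of (B.8). The vector $(\mathbf I-\mathbf P_{\gamma^*})\boldsymbol\varepsilon$ is spherical Gaussian in $E_{\gamma^*}^\perp$, so $T$, $\boldsymbol\theta$ and $\xi$ are independent. By Lemma B.2, (A.2) and $\mathbb E\xi^2\le2$, the probability is at most
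$$
\frac{C}{H(S)}\,\mathbb E(1+\xi)\;\mathbb E\frac1{u_{\mathfrak c^*}(\boldsymbol\theta)}\le\frac C{H(S)}.
$$
Summing over $\delta$ and $\mathfrak c^*$ completes the proof. □

**Proof of Theorem 3.2.** Write $T_*=T_H(S)$, $\boldsymbol\mu_0=\mathbf X\boldsymbol\beta_0$ and $\gamma^*=\operatorname{supp}\boldsymbol\beta_0$. Fix $K>1$ and suppose that $T:=T_*/K\ge1$. By continuity, $G(T_*)=H(S/T_*)>1$. Hence $T_*\le G(T_*)\le S/T_*$, so $S\ge T_*^2$.

Put
$$
a=a_\nu(T),\qquad\lambda=(1+T^2/\nu)^{1/2},\qquad\sigma_1=2\|\boldsymbol\mu_0\|/S,\qquad\sigma_0=\lambda\sigma_1,
$$
and let $Q_0=\mathcal N(\boldsymbol\mu_0,\sigma_0^2\mathbf I)$. Since $2\lambda\le3T_*$, the hypothesis and (B.2) give
$$
Q_0\{\hat\gamma\ne\gamma^*\}\le\frac A{H(S/(2\lambda))}\le\frac{3A}{G(T_*)}\le\frac{3A}{K^aG(T)}.\tag{B.9}
$$

Choose a unit vector $\mathbf e\in E\cap E_{\gamma^*}^\perp$ and a standard Gaussian vector $\mathbf g$ in $E$. Set
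$$
\boldsymbol\mu=\boldsymbol\mu_0+\sigma_1T(\mathbf e+\mathbf g/\sqrt\nu),
$$
and, given $\boldsymbol\mu$, draw $\mathbf y$ from $\mathcal N(\boldsymbol\mu,\sigma_1^2\mathbf I)$. The marginal law $Q_1$ of $\mathbf y$ is Gaussian, with mean $\boldsymbol\mu_0+\sigma_0\sqrt a\,\mathbf e$ and covariance $\sigma_0^2\mathbf P+\sigma_1^2(\mathbf I-\mathbf P)$.

Since $1-\lambda^{-2}=a/\nu$, under $Q_1$ we have
$$
\ln\frac{dQ_1}{dQ_0}=\ln G(T)+\sqrt a\,Z-\frac a{2\nu}(\chi_\nu^2-\nu),
$$
where $Z$ is standard normal and independent of $\chi^2_\nu$. The variance is $a+a^2/(2\nu)\le2a$. Split according to whether $dQ_1/dQ_0$ exceeds $G(T)K^{a/2}$. Then (B.9) and Chebyshev's inequality give
$$
Q_1\{\hat\gamma\ne\gamma^*\}\le3AK^{-a/2}+\frac8{a\ln^2K}.
$$
By Markov's inequality,
$$
\Pr\{\|\boldsymbol\mu\|>S\sigma_1\}\le4T^2(1+m/\nu)/S^2\le8/T_*^2.
$$
When $\hat\gamma=\gamma^*$, the normalized loss is at least $(\mathbf e^\top\boldsymbol\mu)^2/\sigma_1^2=T^2(1+\mathbf e^\top\mathbf g/\sqrt\nu)^2$. Averaging over $\boldsymbol\mu$, we obtain for $0\le h<1$
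$$
\mathcal R(S)\ge\frac{(1-h)^2T_*^2}{K^2}\Big[\Pr\{Z\ge-h\sqrt\nu\}-3AK^{-a/2}-\frac8{a\ln^2K}-\frac8{T_*^2}\Big].
$$

Take $h=0$ and $K$ large in terms of $A$. As $a\ge1/2$ and $T_*\ge K$, the bracket is at least $1/4$. This proves the first assertion when $T_*\ge K$, and it is trivial otherwise.

For the second assertion, fix any $K>1$ and $0<h<1$. Since $\nu$, $T_*$ and $a$ tend to infinity, the bracket tends to $1$. Now let $K\downarrow1$ and $h\downarrow0$. □

## Appendix C. Proofs of the results in Section 4

A small risk forces $v$ to be small on cylinders of many different shapes, while (2) limits the total volume available for them. We make this precise first.

Fix a regular family. Use orthonormal coordinates $\mathbf z=(z_1,\mathbf z')$ in $E$, with $z_1$ along $E_{\{1\}}$. By (2), the set $I_\ell=\{v_{\{1\}}\le\ell\}$ is an interval of length $\ell$. These intervals are nested, so $I_\ell\subseteq[-2\ell,2\ell]$ for all $\ell$ larger than some $\ell_0$. Unless stated otherwise, constants depend only on $m$.

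**Lemma C.1.** *There are constants $c_0\in(0,1)$ and $C_0\ge1$ with the following property. Call a triple $(x,T,S)$ admissible if*
$$
x\ge1,\qquad T\ge C_0(1+\mathcal R(S))^{1/2},\qquad 3xT\le S .
$$
*For such a triple, let $\ell>\ell_0$, $t=\ell/x$ and $D=I_\ell\times\{\|\mathbf z'\|\le t\}$. Then*
$$
\mathcal A=\{\mathbf z\in D:\ \|\mathbf z'\|>c_0t,\ \ v(\mathbf z)\le G(C_0T)\,\ell\,t^{m-1}\}
$$
*has at least half the volume of $D$.*

**Proof.** Take $\sigma=t/T$ and let $\boldsymbol\mu$ be uniform on $D$. Then $\|\boldsymbol\mu\|\le3\ell\le S\sigma$. We need three estimates.

First, the projection of $\boldsymbol\mu$ on any unit vector of $E$ has density at most $C/t$. This holds because $\mu_1$ and $\boldsymbol\mu'$ are independent and each has this property. So, except with probability $Cc_0$, the point $\boldsymbol\mu$ is farther than $c_0t$ from all $m$ hyperplanes $E_\gamma$ with $|\gamma|=m-1$. For such $\boldsymbol\mu$, selecting a proper subset gives normalized loss at least $(c_0T)^2$. Markov's inequality yields
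$$
\Pr\{\hat\gamma\text{ is a proper subset}\}\le Cc_0+(c_0C_0)^{-2}.
$$

Second, $\Pr\{s/\sigma\notin[c_0,1/c_0]\}\le Cc_0$, uniformly in $\nu$. This follows from the Chernoff bound for the lower tail of $\chi^2_\nu$ and Markov's inequality for the upper tail.

Third, translating the uniform law on $D$ by $\mathbf b$ changes it by at most $C\|\mathbf b\|/t$ in total variation. Hence the law of $\mathbf z=\mathbf P\mathbf y$ is within $C/T\le C/C_0$ of that uniform law.

Assume $C_0\ge1/c_0$. Suppose that the full model is selected, $\mathbf z\in D$, and $s/\sigma\in[c_0,1/c_0]$. Then $s\le t$, and (B.1) with $\gamma=\{1\}$ gives
$$
v(\mathbf z)\le C\Big(s^2+\frac{\|\mathbf z'\|^2}\nu\Big)^{(m-1)/2}G\Big(\frac{\|\mathbf z'\|}s\Big)\,v_{\{1\}}(z_1)\le C\,t^{m-1}\,G(T/c_0)\,\ell .
$$
By (B.2), $G(C_0T)\ge(c_0C_0)^{1/2}G(T/c_0)$. The last bound is thus at most $G(C_0T)\ell t^{m-1}$ once $c_0C_0$ is large.

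The part of $D$ with $\|\mathbf z'\|\le c_0t$ has relative volume at most $c_0$. Altogether,
$$
\frac{\operatorname{vol}(D\setminus\mathcal A)}{\operatorname{vol}D}\le Cc_0+(c_0C_0)^{-2}+C/C_0 .
$$
Choose $c_0$ small and then $C_0$ large. □

**Lemma C.2.** *Let $(x_i,T_i,S_i)$ be finitely many admissible triples, and put $M_i=G(C_0T_i)$.*

(a) *If $x_{i+1}\ge c_0^{-m}x_i$ and $M_{i+1}\ge M_i$ for all $i$, then $\sum_i1/M_i\le2/\omega_{m-1}$.*

(b) *If the family is convex and there are two triples, with $x_1=1$, then $M_1^{m-1}M_2\ge c\,x_2^{m-1}$.*

**Proof.** Define $t_i$ and $\ell_i$ by $t_i^m=\Lambda/(M_ix_i)$ and $\ell_i=x_it_i$, where $\Lambda$ is so large that all $\ell_i>\ell_0$. The sets $\mathcal A_i$ of Lemma C.1 lie in $\{v\le\Lambda\}$, which has volume $\Lambda$. Their own volumes are at least $\omega_{m-1}\Lambda/(2M_i)$.

(a) Here $t_{i+1}\le c_0t_i$, so the sets $\mathcal A_i$ are disjoint. Add their volumes.

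(b) Some slice $\{z_1=\text{const}\}$ of $\mathcal A_1$ has $(m-1)$-dimensional volume at least $\omega_{m-1}t_1^{m-1}/2$. Since $\mathcal A_2$ fills half of its cylinder, it contains a point at distance at least $\ell_2/5$ from the hyperplane of this slice. The convex set $\{v\le\Lambda\}$ contains the cone that joins the point to the slice. Therefore
$$
\Lambda\ge c\,\ell_2\,t_1^{m-1}=c\,\Lambda\Big(\frac{x_2^{m-1}}{M_1^{m-1}M_2}\Big)^{1/m}.\qquad\square
$$

In the remaining proofs, write $T_S=C_0(1+\mathcal R(S))^{1/2}$. When $3T_S\le S$, the triple $(x,T_S,S)$ is admissible for all $1\le x\le S/(3T_S)$.

**Proof of Theorem 4.1.**

(a) If $3T_S>S$, the claim is immediate. Otherwise, apply Lemma C.2(b) to $(1,T_S,S)$ and $(S/(3T_S),T_S,S)$. This gives
$$
G(C_0T_S)^m\ge c\,(S/T_S)^{m-1}.
$$
Since $\ln G(T)\le T^2/2$ and $T_S\ge1$, we get $T_S^2\ge c\ln S$.

In parts (b)–(d), constants may depend on $n$, $\mathbf X$ and the family. In statements about $P_{\rm e}$, they may also depend on $\boldsymbol\beta$.

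(b) It suffices to prove $T_S\ge cS^{(m-1)/(n-1)}$, which is clear when $3T_S>S$. If some $S_1$ satisfies $3T_{S_1}\le S_1$, fix it. For every $S$ with $3T_S\le S$, apply Lemma C.2(b) to $(1,T_{S_1},S_1)$ and $(S/(3T_S),T_S,S)$. Now $M_1$ is a constant and $M_2\le CT_S^\nu$. Hence $T_S^\nu\ge c(S/T_S)^{m-1}$, and the claim follows from $\nu+m-1=n-1$.

(c) Let $\gamma^*$ be the support, let $\delta$ contain $\gamma^*$ and one more index, and put $N=n-|\delta|$. A convex set and its closure have the same volume, so $\bigcap_{x>0}\overline{\{v_{\gamma^*}\le x\}}$ is a null set in $E_{\gamma^*}$. Take $\boldsymbol\mu$ outside it. Then $v_{\gamma^*}$ is bounded away from zero near $\boldsymbol\mu$.

The function $v_\delta$ is bounded above near $\boldsymbol\mu$. Indeed, its sublevel sets are convex, so on a simplex it is bounded by its largest value at a vertex.

Suppose that $\|\mathbf P_\delta\boldsymbol\varepsilon\|\le2\sigma$ and $\|(\mathbf P_\delta-\mathbf P_{\gamma^*})\boldsymbol\varepsilon\|\ge\sigma$. This event has a fixed positive probability and is independent of $r_\delta$. On it, for small $\sigma$, (4) gives
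$$
W_\delta/W_{\gamma^*}\le Cr_\delta^N/\sigma^{N+1}.
$$
Finally, $\Pr\{(r_\delta/\sigma)^N<\sigma/C\}\ge c\sigma$ for small $\sigma$, because $r_\delta^2/\sigma^2\sim\chi^2_N$.

(d) Here $v_\gamma(\mathbf z)\asymp\|\mathbf z\|^k$. We check (B.6) with $H$ replaced by $\tilde H(x)=\max(1,x)^{m-1}$ and with $Y=\max_{\gamma\ne\emptyset}(\sigma/\|\mathbf P_\gamma\mathbf y\|)^{|\gamma|}$. This $Y$ again satisfies $\Pr\{Y>x\}\le C/x$.

The case $\gamma=\emptyset$ is immediate. For $1\le k\le m-1$, the identity $\|\mathbf P\mathbf y\|^2=\|\mathbf P_\gamma\mathbf y\|^2+t^2$ gives
$$
\frac{\|\mathbf P\mathbf y\|^m}{t^j\|\mathbf P_\gamma\mathbf y\|^k}\le
\begin{cases}C(\|\mathbf P\mathbf y\|/t)^{m-1},&\|\mathbf P_\gamma\mathbf y\|\ge t,\\ CY(t/\sigma)^k,&\|\mathbf P_\gamma\mathbf y\|<t.\end{cases}
$$
So Lemma B.1 holds with $\tilde H$. Beyond that lemma, the proof of Theorem 3.1(a) uses only the monotonicity of $H$ and definition (10). It gives
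$$
\mathcal R(S)\le CT_{\tilde H}(S)^2\le CS^{2(m-1)/(n-1)}.
$$
In the proof of Theorem 3.1(b), the argument for missing variables applies with $\tilde H$. The argument for superfluous variables applies with $H_\infty$ and the one-step chain $\mathfrak c=(\emptyset,\delta)$, because $v_\delta\ge c\,u_{\mathfrak c}$. Hence $P_{\rm e}=O(\sigma)$. □

**Proof of Theorem 4.2.**

(a) If $H$ is summable, the chain constraint has the required property by Proposition 2.2 and Theorem 3.1(a).

Conversely, suppose that $\mathcal R(S)=O(T_H(S)^2)$ for a regular family. Since $\mathcal R$ is nondecreasing, there is $A\ge1$ with $1+\mathcal R(S)\le A^2T_H(S)^2$ for all $S\ge1$. For $x\ge1$, put
$$
T'=\sqrt\nu\,[3AC_0H(x)]^{1/\nu},\qquad T=AC_0T',\qquad S=3xT .
$$
Then
$$
G(T')\ge3AC_0H(x)\ge H(3AC_0x)=H(S/T').
$$
So $T_H(S)\le T'$, and the triple $(x,T,S)$ is admissible. The quantity $G(C_0T)$ is nondecreasing in $x$ and is at most $C'H(x)$, where $C'$ depends on $n$, $m$ and $A$.

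Lemma C.2(a) with $x_i=c_0^{-mi}$ now gives $\sum_{i\ge0}1/H(c_0^{-mi})<\infty$. Since $H$ is nondecreasing, this is equivalent to (5).

(b) If $3T_S>S$, use $T_{H_1}(S)\le S$. Otherwise, apply Lemma C.2(a) to the triples $(c_0^{-mi},T_S,S)$ with $1\le c_0^{-mi}\le S/(3T_S)$. There are at least $cH_1(S/(3T_S))$ of them, so
$$
G(C_0T_S)\ge c\,H_1(S/(3T_S)).
$$
By (B.2), a sufficiently large constant $K$ satisfies $G(KT_S)\ge H_1(S/(KT_S))$. Thus $T_{H_1}(S)\le KT_S$, as required. □
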